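# A SHORT REGRET PROOF FOR MULTI-STAGE BAYESIAN OPTIMISATION UNDER UNKNOWN STOPPING CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the no-regret theorem for `FI-O-VI`, an optimistic planner for multi-stage processes in which violating an unknown constraint ends the run. The existing proof uses nine lemmas and imports a self-normalised inequality for kernel martingales. We give a proof with three short lemmas that imports no kernel-bandit result. One Gram–Schmidt orthogonalisation controls the constraint error, the transition error and the sum of posterior variances. One drift inequality, for the planned value set to zero at an abort, then covers completed and aborted episodes together. The algorithm and its parameters are unchanged. We recover the abort-count bound exactly, and the finite-budget regret bound with its abort term divided by $H+1$, where $H$ is the number of stages.

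## 1 INTRODUCTION

In multi-step synthesis and manufacturing, each operation acts on the output of the previous one, and a failed check discards the sample before its quality can be measured. Anonymous (2026) model this as multi-stage Bayesian optimisation under unknown *stopping constraints*. Their algorithm, `FI-O-VI`, runs optimistic value iteration on Gaussian process (GP) surrogates. Their main theorem bounds its cumulative regret, building on a bound for the number of aborts.

To our knowledge, theirs is the only proof so far (Appendix A discusses related work). Its length has two sources. First, the noise-free constraints, the noisy transitions and the posterior variances are handled by three different tools. Second, completed and aborted episodes are analysed separately. This requires a bound on every abort, and it destroys the martingale property of the noise terms, which must then be restored. We therefore ask: **can one argument serve all the surrogates, and one inequality all the episodes?**

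**Contributions** We answer both parts affirmatively.

- We read the GP posterior off a Gram–Schmidt orthogonalisation (Lemma 1). Bessel's inequality bounds the prediction error up to an explicit remainder. The remainder is non-positive for the constraints, and is controlled by a ratio of scalar Gaussian densities for the transitions.
- We bound the regret through the drift of the planned value. An abort contributes to this drift only if the planner gave the action positive feasibility weight. The regret proof thus needs neither the total abort count nor a separate treatment of aborted episodes.
- We obtain both guarantees at full strength (Theorems 1 and 2). The only tail bounds used are the scalar inequalities of Ville and Azuma–Hoeffding.

## 2 Problem Setting, Regularity and Feasibility Assumptions

The setting, the assumptions and the algorithm are those of Anonymous (2026).

### 2.1 Problem Setting

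Every episode starts at a fixed state $s_0$ and has stages $h=0,\dots,H-1$. In state $s_h\in\mathbb R^{d_s}$ the learner chooses $a_h\in\mathcal A_h$. With $z_h=(s_h,a_h)$, it observes the exact constraint values $g_{h,j}(z_h)$, $j\in[m_h]$. A negative value aborts the episode. Otherwise the learner observes
$$s_{h+1}=f_h(z_h)+\epsilon_h,\qquad \epsilon_h\sim\mathcal N(0,\sigma_h^2\mathbf I),\quad \sigma_h>0,$$
where the noise is independent across stages and episodes. We write $P_h^\star$ for this transition kernel.

Let $I_h$ indicate that no abort occurred before stage $h$. Any product containing a zero indicator is read as zero. The reward is $I_H\mathcal J(s_H)$ for a known function $\mathcal J$ with values in $[0,\bar r]$, $\bar r>0$. With superscript $t$ marking the episode, the optimal value, the regret and the abort count are
$$v^\star=\max_\pi\mathbb E_\pi[I_H\mathcal J(s_H)],\qquad R_T=\sum_{t=1}^T\big(v^\star-I_H^t\mathcal J(s_H^t)\big),\qquad A_T=\sum_{t=1}^T(1-I_H^t).\tag{1}$$
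Put $M=\sum_hm_h$, $D_f=Hd_s$, $\underline\sigma=\min_h\sigma_h$ and $\overline\sigma=\max_h\sigma_h$.

### 2.2 Regularity and Feasibility Assumptions

**Regularity Assumptions** The kernel $\kappa$ is known and non-zero, with $\kappa(z,z)\le1$. Each $g_{h,j}$ and each coordinate $f_{h,\ell}$ of $f_h$ has norm at most $B$ in its reproducing kernel Hilbert space $\mathcal H_\kappa$.

**Feasibility Assumptions** Fix constants $0<\xi_{\rm opt}\le\xi_{\rm reach}$.

**Assumption 1** (No dead ends)**.** *Each state $s$ reachable at stage $h$ without an abort has an action $a$ with $g_{h,j}(s,a)\ge\xi_{\rm reach}$ for all $j$.*

**Assumption 2** (Interior optimum)**.** *Under some optimal policy $\pi^\star$, almost surely every constraint value encountered is at least $\xi_{\rm opt}$.*

## 3 Methodology

### 3.1 Surrogates and Transition Feasibility

For data $(z_i,y_i)_{i\le n}$ and a regulariser $\lambda>0$, let $K_n=[\kappa(z_i,z_l)]_{i,l\le n}$ and $k_n(z)=[\kappa(z_i,z)]_{i\le n}$. The GP posterior mean and variance are
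$$\mu_n(z)=k_n(z)^\top(K_n+\lambda\mathbf I)^{-1}y_{1:n},\qquad \sigma_n^2(z)=\kappa(z,z)-k_n(z)^\top(K_n+\lambda\mathbf I)^{-1}k_n(z).\tag{2}$$
The maximal information gain and its rescaling are
$$\gamma_n=\tfrac12\sup_{z_{1:n}}\log\det(\mathbf I+\lambda^{-1}K_n),\qquad \Gamma_n=\frac{2\gamma_n}{\log(1+\lambda^{-1})}.$$

Each of the $M+D_f$ unknown scalar functions has its own model, fitted in episode $t$ to the observations from episodes $1,\dots,t-1$. The constraint posteriors are denoted by $\mu^g_{h,j,t},\sigma^g_{h,j,t}$, and the vectors of transition posteriors by $\mu^f_{h,t},\sigma^f_{h,t}$.

**Definition 1** (Threshold schedule)**.** *Take $\xi_0>0$ and non-increasing sequences $c_0(t)>0$, $c_1(t)\ge0$ with $c_0(1)=1$, such that $\bar\xi_t=c_0(t)\xi_0+c_1(t)$ has limit below $\xi_{\rm opt}$. The thresholds are*
$$\xi_{h,j,t}(z)=c_0(t)\xi_0+c_1(t)\sigma^g_{h,j,t}(z)\ \in\ [c_0(t)\xi_0,\ \bar\xi_t].\tag{3}$$
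*The first episodes with $\bar\xi_t\le\xi_{\rm reach}$ and with $\bar\xi_t\le\xi_{\rm opt}$ are denoted by $t_{\rm reach}$ and $t_{\rm opt}$.*

With $\mathrm{ucb}_{h,j,t}=\mu^g_{h,j,t}+B\sigma^g_{h,j,t}$, the feasibility weight is
$$p^+_{h,t}(z)=\prod_{j=1}^{m_h}\min\Big\{1,\ \max\Big\{0,\ \frac{2\,\mathrm{ucb}_{h,j,t}(z)}{\xi_{h,j,t}(z)}-1\Big\}\Big\}.\tag{4}$$
It equals one if every upper confidence bound reaches its threshold. It is positive only if every such bound exceeds half its threshold.

### 3.2 Optimistic Value Iteration

The predictive kernel $\widehat P_{h,t}(\cdot\mid z)$ is the mixture of the laws $\mathcal N(\hat f,\sigma_h^2\mathbf I)$ over $\hat f\sim\mathcal N\big(\mu^f_{h,t}(z),\operatorname{diag}(\sigma^f_{h,t}(z))^2\big)$. Let $\psi(x)=2\Phi(x/2)-1$, where $\Phi$ is the standard normal distribution function. For $\delta\in(0,1)$ the bonus is
$$e_{h,t}(z)=\bar r\,\psi\Big(\frac{\beta_t+1}{\sigma_h}\|\sigma^f_{h,t}(z)\|\Big),\qquad \beta_t=B+\frac{\overline\sigma}{\sqrt\lambda}\sqrt{2\Big(\gamma_{t-1}+\log\frac{2D_f}{\delta}\Big)}.\tag{5}$$
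Starting from $\widetilde V_{H,t}=\mathcal J$, `FI-O-VI` computes
$$\widetilde Q_{h,t}=\min\big\{\bar r,\ p^+_{h,t}\cdot(\widehat P_{h,t}\widetilde V_{h+1,t}+e_{h,t})\big\},\qquad \widetilde V_{h,t}(s)=\max_{a}\widetilde Q_{h,t}(s,a),\tag{6}$$
and executes a maximising action at each state it reaches. All these values lie in $[0,\bar r]$. As in the original analysis, backups are exact and maximisers are taken to exist and to be measurable. Appendix C.3 covers the recursion without clipping and model-specific regularisers.

## 4 Theoretical Analysis

The regularity assumptions are in force throughout. Complete proofs are in Appendix C.

### 4.1 Constraint Violation Counts

**Theorem 1** (Abort count; Anonymous, 2026, Theorem 1)**.** *Under Assumption 1, on every trajectory and for every $T\ge1$,*
$$A_T\le\min\{T,\ t_{\rm reach}-1+N_T\},\qquad N_T:=\frac{32MB^2\gamma_T}{c_0(T)^2\xi_0^2\log(1+\lambda^{-1})}.\tag{7}$$

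Call an abort *unforeseen* if $p^+_{h,t}>0$ at the state–action pair that caused it. Such an abort requires a large posterior variance, so there are at most $N_T$ of them. Assumption 1 serves only to show that every abort from episode $t_{\rm reach}$ onwards is unforeseen.

### 4.2 Value Regret Rate

**Theorem 2** (No-regret of `FI-O-VI`; cf. Anonymous, 2026, Theorem 2)**.** *Suppose Assumption 2 holds. Fix $T\ge1$ and $\delta\in(0,1)$, and let $T'=\max\{0,T-t_{\rm opt}+1\}$. With probability at least $1-\delta$,*
$$R_T\le\bar r\,(T-T')+\bar r\min\{T',N_T\}+\frac{2\bar r(\beta_T+1)}{\underline\sigma\sqrt{2\pi}}\sqrt{HT'D_f\Gamma_T}+\bar r\sqrt{\frac{HT'}2\log\frac2\delta}.\tag{8}$$
*In particular, with the problem parameters and the schedule fixed,*
$$R_T=O\Big(\frac{\gamma_T}{c_0(T)^2}+(\beta_T+1)\sqrt{T\gamma_T}\Big),\tag{9}$$
*which is $o(T)$ if both $\gamma_T/c_0(T)^2$ and $(\beta_T+1)^2\gamma_T$ are $o(T)$.*

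The proof follows the process $I_h^t\widetilde V_{h,t}(s_h^t)$ through an episode. By optimism it starts at or above $v^\star$, and it ends at the realised reward whether or not the episode aborts. Its expected decrease is at most twice the bonus at a survived stage, at most $\bar r$ at an unforeseen abort, and zero otherwise.

**Comparison with the Original Proof.** The first and third terms of Eq. 8 equal those of the original finite-budget bound (Anonymous, 2026, Eq. 63). The second is smaller by a factor $H+1$ and the fourth by a factor $2$. The two arguments differ as follows.

| Step | Original proof | This proof |
|---|---|---|
| Constraint error | Norm of a residual representer | Lemma 1 with zero noise |
| Transition error | Covariance operator and an imported self-normalised inequality | Lemma 1 and a scalar density ratio |
| Sum of variances | Imported | Lemma 1 |
| Aborts in the regret | All are counted, using Assumption 1 | Only unforeseen aborts appear |
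| Noise terms | Summed over completed episodes, then corrected to a martingale | A martingale by construction |

## 5 Conclusion

The guarantees of `FI-O-VI` follow from one orthogonalisation and one drift inequality. Following the planned value through an abort shortens the analysis and removes a horizon factor from the abort term.

**Limitations and Future Work.** Like the original theorem, ours concerns exact planning, pre-transition constraints and non-degenerate Gaussian noise. It is informative only when $\gamma_T$ grows slowly enough on the input domain. Deterministic transitions and approximate value models are not addressed.

## A Related Work

**Optimistic Planning with Stopping Constraints.** Both guarantees are due to Anonymous (2026). We keep three of their ideas: charging an abort to a posterior variance, comparing the executed action with the one supplied by Assumption 1, and averaging a Gaussian total-variation bound by Jensen's inequality. Optimism followed by telescoping is the standard scheme for value iteration with bonuses (Azar et al., 2017). Kakade et al. (2020) also use Gaussian noise to avoid smoothness conditions on the value function. Our change is to telescope through the aborts, so that only the unforeseen ones need counting.

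**Confidence Bounds for Kernel Regression.** The usual route is self-normalised concentration (Abbasi-Yadkori et al., 2011; Chowdhury & Gopalan, 2017). Maran & Szepesvári (2026, Lemma C.2) verify the underlying supermartingale directly, using the covariance operator and an auxiliary Gaussian integral. Neiswanger & Ramdas (2021) apply Ville's inequality to the GP likelihood ratio, which is the martingale in our Lemma 3. Closest to that lemma, Flynn & Reeb (2025) obtain the same confidence radius from a martingale mixture and an ellipsoid in $\mathcal H_\kappa$. Their result covers sub-Gaussian noise. The theorem studied here assumes Gaussian noise, which lets us dispense with both the operator and the mixture integral.

**Deterministic Identities.** The inequalities in Lemma 1 are known separately. Treating noise as an extra kernel component is classical (see Kanagawa et al., 2018). Zhdanov & Kalnishkan (2011) prove the determinant formula and identify the sum of normalised squared prediction errors with $y^\top(K_n+\lambda\mathbf I)^{-1}y$. After that substitution, part (i) is an error bound of the kind studied by Lahr et al. (2025). Part (ii) is the variance bound of Srinivas et al. (2009). Our point is that a single orthogonalisation proves all of them.

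## B Preliminaries

**Tail Bounds.** We use two textbook inequalities, for $\eta\in(0,1)$.

- *Ville (1939).* A non-negative martingale started at $1$ stays at most $1/\eta$ at all times, with probability at least $1-\eta$.
- *Azuma–Hoeffding* (Cesa-Bianchi & Lugosi, 2006, Lemma A.7). If $Y_1,\dots,Y_m\in[0,c]$ are adapted to $(\mathcal F_k)$, then $\sum_{k}(\mathbb E[Y_k\mid\mathcal F_{k-1}]-Y_k)\le c\sqrt{(m/2)\log(1/\eta)}$ with probability at least $1-\eta$.

**Filtration.** Order the steps $(t,h)$ chronologically, including those skipped after an abort. Let $\mathcal F_{t,h}$ be the history just before $\epsilon_h^t$ is drawn. The constraints are checked before the transition, so this history determines $I^t_{h+1}$, as well as the plan of episode $t$ and any executed pair $z_h^t$.

**The Function $\psi$.** We have $\psi(0)=0$ and $\psi'(x)=e^{-x^2/8}/\sqrt{2\pi}$. Hence on $[0,\infty)$ it is strictly increasing and concave, with $\psi(x)\le x/\sqrt{2\pi}$.

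## C Proofs

### C.1 Proof of the Abort Count Bound

**Lemma 1.** *Let $\|f\|_\kappa\le B$ and $y_i=f(z_i)+\varepsilon_i$, for arbitrary inputs $z_1,\dots,z_n$ and real numbers $\varepsilon_1,\dots,\varepsilon_n$. Put*
$$u_i=y_i-\mu_{i-1}(z_i),\qquad \nu_i=\lambda+\sigma_{i-1}^2(z_i),\qquad S_n=\sum_{i=1}^n\Big(\frac{\varepsilon_i^2}\lambda-\frac{u_i^2}{\nu_i}\Big).$$
*Then:*

*(i) $(f(z)-\mu_n(z))^2\le(B^2+S_n)\,\sigma_n^2(z)$ for every $z$;*

*(ii) $\sum_i\log(\nu_i/\lambda)\le2\gamma_n$ and $\sum_i\sigma_{i-1}^2(z_i)\le\Gamma_n$, and $\gamma_n$ is non-decreasing in $n$;*

*(iii) $\sigma_n(z)>0$ whenever $\kappa(z,z)>0$.*

*Proof.* Let $b_1,\dots,b_n$ be the standard basis of $\mathbb R^n$. In $\mathcal H_\kappa\oplus\mathbb R^n$ consider
$$x_i=(\kappa(z_i,\cdot),\sqrt\lambda\,b_i),\qquad x=(\kappa(z,\cdot),0),\qquad F=(f,\varepsilon_{1:n}/\sqrt\lambda).$$
The $x_i$ have Gram matrix $K_n+\lambda\mathbf I$, while $\langle F,x_i\rangle=y_i$ and $\langle F,x\rangle=f(z)$.

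Apply Gram–Schmidt to $x_1,\dots,x_n,x$, without normalising, to get orthogonal vectors $w_1,\dots,w_n,w$. The normal equations give $w=x-\sum_i\alpha_ix_i$ with $\alpha=(K_n+\lambda\mathbf I)^{-1}k_n(z)$. The same formula with $(x_i,z_i,i-1)$ in place of $(x,z,n)$ gives $w_i$. Comparing with Eq. 2,
$$\|w\|^2=\sigma_n^2(z),\qquad\langle F,w\rangle=f(z)-\mu_n(z),\qquad\|w_i\|^2=\nu_i,\qquad\langle F,w_i\rangle=u_i.$$

If $w=0$, both sides of (i) vanish. The second component of $w$ then forces $\alpha=0$ and hence $x=0$, which proves (iii). If $w\ne0$, then (i) is Bessel's inequality:
$$\frac{(f(z)-\mu_n(z))^2}{\sigma_n^2(z)}+\sum_i\frac{u_i^2}{\nu_i}\ \le\ \|F\|^2\ \le\ B^2+\sum_i\frac{\varepsilon_i^2}{\lambda}.$$

Gram–Schmidt preserves the Gram determinant, so $\prod_i(\nu_i/\lambda)=\det(\mathbf I+\lambda^{-1}K_n)$. This gives (ii), because each factor is at least one and, by concavity, $q\log(1+\lambda^{-1})\le\log(1+q/\lambda)$ for $q=\sigma^2_{i-1}(z_i)\in[0,1]$. □

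The constraints are observed without noise, so for them $S_n\le0$. Part (i) therefore gives
$$g_{h,j}\ \le\ \mathrm{ucb}_{h,j,t}\ \le\ g_{h,j}+2B\sigma^g_{h,j,t}.\tag{10}$$

**Lemma 2.** *The first $T$ episodes contain at most $N_T$ unforeseen aborts.*

*Proof.* Suppose such an abort occurs at $z=z_h^t$, with $g_{h,j}(z)<0$. By Eqs. 3, 4 and 10,
$$c_0(T)\xi_0/2<\mathrm{ucb}_{h,j,t}(z)<2B\sigma^g_{h,j,t}(z).$$
So model $(h,j)$ receives an observation at a point where its variance exceeds $c_0(T)^2\xi_0^2/(16B^2)$. Each model receives at most one observation per episode, so by Lemma 1(ii) the variances at all constraint observations sum to at most $M\Gamma_T$. The count is thus at most $16MB^2\Gamma_T/(c_0(T)^2\xi_0^2)=N_T$. □

*Proof of Theorem 1.* Suppose an episode $t\ge t_{\rm reach}$ aborts at stage $h$ in the pair $z=(s,a)$. Let $\bar z=(s,\bar a)$, where $\bar a$ is the action from Assumption 1. Eq. 10 gives $p^+_{h,t}(\bar z)=1$. Some constraint is non-zero at $\bar z$, so $\kappa(\bar z,\bar z)>0$, and Lemma 1(iii) gives $e_{h,t}(\bar z)>0$. Hence $\widetilde Q_{h,t}(z)\ge\widetilde Q_{h,t}(\bar z)>0$, and the abort is unforeseen. Lemma 2 and the $t_{\rm reach}-1$ earlier episodes give Eq. 7. □

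### C.2 Proof of the Value Regret Bound

**Lemma 3.** *With probability at least $1-\delta/2$, for all $t,h,z$ and all measurable $U$ with values in $[0,\bar r]$,*
$$\big|\widehat P_{h,t}U(z)-P_h^\star U(z)\big|\le e_{h,t}(z).\tag{11}$$

*Proof.* Fix a coordinate $f=f_{h,\ell}$ and use the notation of Lemma 1 for its observations. Write $\varphi(y;m,v)$ for the normal density with mean $m$ and variance $v$, and set
$$L_n=\prod_{i=1}^n\frac{\varphi\big(y_i;\ \mu_{i-1}(z_i),\ \sigma_h^2\nu_i/\lambda\big)}{\varphi\big(y_i;\ f(z_i),\ \sigma_h^2\big)}=\exp\Big(\frac{\lambda S_n}{2\sigma_h^2}-\frac12\sum_{i=1}^n\log\frac{\nu_i}\lambda\Big).$$
The history $\mathcal F_{t,h}$ determines whether this model receives an observation at step $(t,h)$. If it does, the new denominator is the conditional density of that observation, and the new numerator is a probability density determined by the history. The new factor therefore has conditional mean one, and the running product is a martingale.

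By Ville's inequality and a union bound, with probability at least $1-\delta/2$ we have $L_n\le2D_f/\delta$ at all times and for all $D_f$ coordinates. In episode $t$ a model holds $n\le t-1$ observations, so Lemma 1(ii) yields
$$B^2+S_n\le B^2+\frac{2\sigma_h^2}\lambda\Big(\gamma_{t-1}+\log\frac{2D_f}\delta\Big)\le\beta_t^2.$$
Fix such data. By Lemma 1(i), the posterior draw $\hat f$ of Section 3.2 satisfies
$$\mathbb E_{\hat f}\|\hat f-f_h(z)\|\le\Big(\|\mu^f_{h,t}(z)-f_h(z)\|^2+\|\sigma^f_{h,t}(z)\|^2\Big)^{1/2}\le(\beta_t+1)\|\sigma^f_{h,t}(z)\|.$$

For $m\neq m'$, put $\Delta=\|m-m'\|/\sigma_h$. The density of $\mathcal N(m,\sigma_h^2\mathbf I)$ exceeds that of $\mathcal N(m',\sigma_h^2\mathbf I)$ exactly on the half-space of points closer to $m$. The two laws give this half-space masses $\Phi(\Delta/2)$ and $\Phi(-\Delta/2)$, so their integrals of $U$ differ by at most $\bar r\psi(\Delta)$. Taking $m=\hat f$ and $m'=f_h(z)$, Jensen's inequality gives
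$$\big|\widehat P_{h,t}U(z)-P_h^\star U(z)\big|\le\bar r\,\psi\big(\mathbb E_{\hat f}\|\hat f-f_h(z)\|/\sigma_h\big)\le e_{h,t}(z).\qquad\square$$

*Proof of Theorem 2.* Define
$$Y_h^t=I_h^t\,\widetilde V_{h,t}(s_h^t)\in[0,\bar r],\qquad \bar Y^t_{h+1}=\mathbb E[Y_{h+1}^t\mid\mathcal F_{t,h}]=I_{h+1}^t\,P_h^\star\widetilde V_{h+1,t}(z_h^t).$$
Then $Y_H^t$ is the reward of episode $t$. Below, $\sum_{t,h}$ runs over the $HT'$ steps with $t_{\rm opt}\le t\le T$. By Lemma 3, Azuma–Hoeffding and a union bound, with probability at least $1-\delta$ both Eq. 11 and
$$\sum_{t,h}(\bar Y_{h+1}^t-Y_{h+1}^t)\le\bar r\sqrt{\frac{HT'}2\log\frac2\delta}\tag{12}$$
hold. Fix an outcome in this event.

**Optimism.** Let $t\ge t_{\rm opt}$. Hold the plan of episode $t$ fixed and run $\pi^\star$ with fresh noise. By Assumption 2 and Eq. 10, this run almost surely completes and has $p^+_{h,t}(z_h)=1$ at every stage. Eq. 11 then gives
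$$\widetilde V_{h,t}(s_h)\ge\min\big\{\bar r,\ \widehat P_{h,t}\widetilde V_{h+1,t}(z_h)+e_{h,t}(z_h)\big\}\ge P_h^\star\widetilde V_{h+1,t}(z_h).\tag{13}$$
Taking expectations over the fresh noise and chaining over $h$, we get $Y_0^t=\widetilde V_{0,t}(s_0)\ge\mathbb E_{\pi^\star}\mathcal J(s_H)=v^\star$.

**Drift.** Let $W_h^t$ indicate an unforeseen abort at step $(t,h)$. Every step of the learner satisfies
$$Y_h^t-\bar Y_{h+1}^t\le\bar r\,W_h^t+2I_{h+1}^t\,e_{h,t}(z_h^t).\tag{14}$$
Indeed, the learner is greedy, so $Y_h^t=I_h^t\widetilde Q_{h,t}(z_h^t)$. If $I_{h+1}^t=1$, Eqs. 6 and 11 bound this by $P_h^\star\widetilde V_{h+1,t}(z_h^t)+2e_{h,t}(z_h^t)$. If $I_{h+1}^t=0$, then $Y_h^t$ can be non-zero only when $I_h^t=1$ and $p^+_{h,t}(z_h^t)>0$, that is, when $W_h^t=1$.

**Summation.** Each episode before $t_{\rm opt}$ costs at most $\bar r$. Each later one costs at most $Y_0^t-Y_H^t$, by optimism. Telescoping and applying Eq. 14,
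$$R_T\le\bar r(T-T')+\bar r\sum_{t,h}W_h^t+2\sum_{t,h}I_{h+1}^te_{h,t}(z_h^t)+\sum_{t,h}(\bar Y_{h+1}^t-Y_{h+1}^t).$$
The first sum is at most $\min\{T',N_T\}$ by Lemma 2, and the last is bounded by Eq. 12. The transition models of stage $h$ receive an observation exactly when $I_{h+1}^t=1$, so Lemma 1(ii) gives $\sum_{t,h}I_{h+1}^t\|\sigma^f_{h,t}(z_h^t)\|^2\le D_f\Gamma_T$. Using $\psi(x)\le x/\sqrt{2\pi}$, $\beta_t\le\beta_T$ and Cauchy–Schwarz,
$$\sum_{t,h}I_{h+1}^te_{h,t}(z_h^t)\le\frac{\bar r(\beta_T+1)}{\underline\sigma\sqrt{2\pi}}\sqrt{HT'\cdot D_f\Gamma_T}.$$
This proves Eq. 8. Eq. 9 follows because $T-T'<t_{\rm opt}$, $\gamma_T\ge\gamma_1>0$ and $\sqrt{\log(2/\delta)}=O(\beta_T)$. □

### C.3 Variants of the Algorithm

Anonymous (2026) also mention the following two variants, which the same proof covers.

**No Clipping.** If the minimum with $\bar r$ is removed from Eq. 6, then $0\le\widetilde V_{h,t}\le(H+1)\bar r$, since $e_{h,t}\le\bar r$. The proof of Theorem 1 is unaffected. Eq. 13 holds with each $\widetilde V$ replaced by $\min\{\widetilde V,\bar r\}$, so optimism persists. Applying Eq. 11 to $\widetilde V_{h+1,t}/(H+1)$ gives Eq. 14 with its right-hand side multiplied by $H+1$, and the larger range multiplies Eq. 12 by the same factor. Hence Eq. 8 holds with its last three terms multiplied by $H+1$, and Eq. 9 is unchanged.

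**Model-Specific Regularisers.** Lemma 1 and Ville's inequality are applied to one model at a time, so the constraints and the transition stages may use different regularisers. In that case $N_T$ is computed from the constraint regulariser and its information gain, and each stage computes $\beta_t$ from its own. In the third term of Eq. 8, $\beta_T$ and $\Gamma_T$ are then the maxima over the transition stages.
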